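\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Arg}{Arg}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Approximating Partition Functions of Two-State Spin Systems in Quantum External Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical two-state spin system of bounded degree $d$ and inverse temperature $J$ has strong correlation decay, and its partition function has an FPTAS, when $(d-1)\tanh J<1$. We prove both statements under the same condition when the interactions remain diagonal but each external field is an arbitrary Hermitian matrix. This includes the transverse-field Ising model with couplings of both signs, and it extends to any fixed number of states if the fields are stoquastic.

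For two states, suppose instead that all transverse fields are at least $\Gamma>0$ and that the absolute couplings at each vertex sum to at most $\bar J$. We prove decay of the boundary influence on the magnetization, and give an approximation scheme whose running time is also polynomial in $\bar J$, when $\bar J\tanh\Gamma/\Gamma$ is bounded away from $1$ from below. At zero temperature this gives the ground energy when $\bar J/\Gamma$ is so bounded. The first condition is sharp for every $d\ge3$ by known hardness results. We show that beyond the second one approximation is NP-hard for a sufficiently large constant degree.

\medskip\noindent\textsl{Keywords:} Strong correlation decay; Transverse-field Ising model; FPTAS; Partition function; Ground energy
\end{abstract}

\section{Introduction}

The Ising model is the basic example of a two-state spin system. When its magnetic field is parallel to the interaction axis, the model is classical. When the field points in another direction, it no longer commutes with the interaction, and one obtains the transverse-field Ising model, the standard model of quantum phase transitions and of quantum annealing. This paper concerns the computation of the partition function for fields of any size and direction.

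The classical case is well understood. Using the self-avoiding tree of Weitz \cite{We}, Zhang, Liang and Bai \cite{ZLB} proved strong correlation decay and gave an FPTAS on graphs of maximum degree $d$ when $(d-1)\tanh J<1$. For antiferromagnetic systems with a prescribed field, the whole uniqueness region was later covered \cite{SST,LLY}. When $(d-1)\tanh J>1$ there is no FPRAS unless $\mathrm{NP}=\mathrm{RP}$ \cite{SS,GSV}. More recent work treats Markov chains at the critical point \cite{CCYZ}, systems with more states \cite{CFGZZ,LY}, and unbounded degrees \cite{YZ}.

Less is known in a transverse field. Bravyi \cite{Br} gave an FPRAS for the ferromagnet, but with general couplings the ground energy problem is StoqMA-complete already for degree three \cite{BH}. Interpolation and cluster expansions approximate general quantum partition functions at sufficiently high temperature \cite{HMS,MH}. For arbitrary fields and signs, the closest result we know is the FPRAS of Crosson and Slezak \cite{CS}, which requires $J\le 1/(2d+4)$. At zero temperature, Bravyi, DiVincenzo and Loss \cite{BDL} compute the ground energy when the total interaction at a vertex is below a very small constant times the local gap. These algorithms do not reach a hardness threshold.

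One may ask whether the theorem of \cite{ZLB} survives when the field is allowed to rotate. We prove that it does, with no loss in the condition or in the decay function. On graphs of bounded degree, with diagonal interactions and arbitrary fields, there is a deterministic FPTAS whenever $(d-1)\tanh J<1$, and correlations decay at equality as well. For $d=3$ the range of \cite{CS} grows from $J\le0.1$ to $J<0.549\ldots$, and for large $d$ it doubles. By \cite{SS,GSV} it cannot grow further. The proof also covers any fixed number of states with stoquastic fields.

A transverse field can also help. Suppose that each one has size at least $\Gamma$ and that the absolute couplings at a vertex sum to at most $\bar J$. For two states and bounded degree we obtain an approximation scheme when $\bar J\tanh\Gamma/\Gamma\le\kappa<1$, in time polynomial in the input length, $1/\epsilon$ and $\bar J$. This permits $J$ to be arbitrarily large, and it yields the ground energy when $\bar J\le\kappa\Gamma$. We also prove that both problems are NP-hard, for a large constant degree, once the relevant quantity exceeds $1$. The curve $\bar J\tanh\Gamma=\Gamma$ is the critical line of the quantum Curie--Weiss model \cite{CCIL}, so this line is a computational threshold down to zero temperature. Manai and Warzel \cite{MW} obtain correlation bounds under a related condition, with the spectral diameter of the coupling matrix in place of $\bar J$.

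Our tools have well-known sources: the path representation of Suzuki \cite{Su}, telescoping over the edges at a vertex \cite{We,GK,NT}, Birkhoff's contraction \cite{Bi}, Dobrushin's comparison \cite{Do}, and polynomial interpolation \cite{Ba,PR}. The point of the proofs is that no estimate depends on the number of time slices, the size of the fields or, under the second condition, the temperature.

Section 2 fixes the model and its path representation. Correlation decay is proved in Section 3. Section 4 contains the algorithm and the matching hardness result, and Section 5 lists what remains open.

\section{Notations and Definitions}

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and maximum degree at most $d$, where $d\ge3$. The degree of $v$ is $\delta_v$. For a real function $F$ put $\osc F=\max F-\min F$. The \emph{strength} of a real function $K$ of two variables is
\[
\tfrac14\max_{a,a',b,b'}|K(a,b)+K(a',b')-K(a,b')-K(a',b)|.
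\]

\begin{definition}[Spin system]
Let $q\ge2$. Each vertex carries a copy of $\mathbb C^q$ and a Hermitian matrix $h_v$, its \emph{field}. Each edge carries a real function $\beta_{uv}$ on $[q]^2$, regarded as a diagonal operator. Put
\[
H_0=\sum_v h_v,\qquad H_1=\sum_{uv\in E}\beta_{uv},\qquad H=H_0+H_1 .
\]
The partition function is $Z=\tr e^H$, and the Gibbs state is $\rho=e^H/Z$. Its partial trace onto $A\subseteq V$ is $\rho_A$. The \emph{inverse temperature} $J$ is the largest strength of the $\beta_{uv}$. We always require the fields to be \emph{stoquastic}: conjugation by some diagonal unitary makes all off-diagonal entries of $h_v$ nonnegative.
\end{definition}

Every $2\times2$ Hermitian matrix is stoquastic, so for $q=2$ the requirement is empty. The systems of \cite{ZLB} are those with $q=2$ and diagonal fields, and fixing a spin is a limit of large diagonal fields. Diagonal unitaries commute with $H_1$, so in proofs we assume that the off-diagonal entries are nonnegative.

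Terms of $\beta_{uv}$ that depend on one spin can be moved into the fields. We therefore assume $|\beta_{uv}|\le4J$. For $q=2$ we assume $\beta_{uv}=J_{uv}\sigma^z_u\sigma^z_v$, where $\sigma^x,\sigma^z$ are Pauli matrices, and call $\Gamma_v=|h_v(+,-)|$ the \emph{transverse field}. The symbols $\Gamma>0$ and $\bar J$ then denote bounds such that
\[
\Gamma_v\ge\Gamma\quad\text{and}\quad\sum_u|J_{uv}|\le\bar J\qquad\text{for all }v .
\]
With our sign convention, the ground energy of the physical Hamiltonian $-H$ is $-\lambda_{\max}(H)$.

\begin{definition}[Classical system]
A classical system on $G$ consists of a finite set $\Omega$, weights $\nu_v:\Omega\to[0,\infty)$ that are not identically zero, and real interactions $K_{uv}$ on $\Omega^2$. Its partition function is $\sum_{\omega\in\Omega^V}\prod_v\nu_v(\omega_v)\prod_{uv}e^{K_{uv}(\omega_u,\omega_v)}$. For $a\in\Omega^A$ put
\[
W_A(a)=\sum_{\omega:\,\omega_A=a}\ \prod_{v\notin A}\nu_v(\omega_v)\prod_{uv\in E}e^{K_{uv}(\omega_u,\omega_v)} .
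\]
\end{definition}

A spin system gives a classical system for each integer $M\ge3$, its \emph{path system}. Take $\Omega=[q]^M$ and let $p_v=e^{h_v/M}$, a matrix with nonnegative entries. Define
\begin{align*}
\nu_v^{ab}(\omega)&=\mathbf 1[\omega(1)=a]\;p_v(\omega(M),b)\prod_{s=1}^{M-1}p_v(\omega(s),\omega(s+1)),
\qquad \nu_v=\sum_a\nu_v^{aa},\\
K_{uv}(\omega,\omega')&=\frac1M\sum_{s=1}^M\beta_{uv}(\omega(s),\omega'(s)).
\end{align*}
Being an average, $K_{uv}$ has strength at most $J$. Expanding the matrix product $(e^{H_1/M}e^{H_0/M})^M$ and using the Lie product formula, we get
\begin{equation}\label{rho}
\rho_A(a,b)=\lim_{M\to\infty}
\frac{\sum_{\omega\in\Omega^A}W_A(\omega)\prod_{v\in A}\nu_v^{a_vb_v}(\omega_v)}
{\sum_{\omega\in\Omega^A}W_A(\omega)\prod_{v\in A}\nu_v(\omega_v)} .
\end{equation}
Likewise, the partition function $Z_M(z)$ of the path system with interactions $zK_{uv}$ converges, locally uniformly in $z\in\mathbb C$, to
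\[
Z(z)=\tr\exp(H_0+zH_1).
\]

\begin{definition}[Agreement]
Two systems on $G$ \emph{agree to depth $t$ around $A$} if they have the same fields (or weights) at all vertices at distance less than $t$ from $A$, and the same interactions on all edges incident to these vertices.
\end{definition}

Strong correlation decay means that two such systems have nearly the same marginal on $A$ when $t$ is large. Comparing two boundary conditions that first differ at distance $t$ is a special case.

\begin{definition}[FPTAS]
Inputs have rational real and imaginary parts, written in binary. An FPTAS for $Z$ is a deterministic algorithm that, given $\epsilon\in(0,1)$, computes $\log Z$ within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.
\end{definition}

\section{Strong Correlation Decay}

Put
\[
\phi_J(y)=\artanh(\tanh J\tanh y),\qquad y_1=J,\qquad y_{t+1}=\phi_J((d-1)y_t).
\]
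The two results of this section are the following.

\begin{theorem}\label{T1}
Consider two spin systems on $G$ with inverse temperature at most $J$ and with arbitrary stoquastic fields. Suppose that they agree to depth $t\ge1$ around $A$. Then each entry of $\rho_A$ equals the corresponding entry of $\rho'_A$ times a number in $[e^{-|A|f(t)},e^{|A|f(t)}]$, where
\[
f(t)=4d\,y_t\le4Jd\,((d-1)\tanh J)^{t-1}.
\]
If $(d-1)\tanh J\le1$, then $f(t)\to0$.
\end{theorem}

\begin{theorem}\label{T2}
Let $q=2$. Suppose that two spin systems on $G$ obey the bounds $\Gamma$ and $\bar J$ and agree to depth $t$ around $v$. Then
\[
|\tr(\rho\sigma^z_v)-\tr(\rho'\sigma^z_v)|\le2\Big(\bar J\,\frac{\tanh\Gamma}{\Gamma}\Big)^t .
\]
\end{theorem}

Two lemmas prepare the proof of Theorem \ref{T1}. The first is the nonlinear form of Birkhoff's inequality \cite{Bi,CF}. We include a short proof.

\begin{lemma}\label{L1}
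Let $U,Y$ be real functions on a finite probability space, with $\osc U\le4J$ and $\osc Y\le4y$. Then
\begin{equation}\label{bir}
\Big|\log\frac{\E e^{U+Y}}{\E e^U\,\E e^Y}\Big|\le4\phi_J(y),
\qquad
\Big|\frac{\E[e^UY]}{\E e^U}-\E Y\Big|\le\tanh J\cdot\osc Y .
\end{equation}
\end{lemma}

\begin{proof}
Put $a=e^{4J}$ and $b=e^{4y}$. After adding constants we can write $e^U=1+(a-1)F$ and $e^Y=1+(b-1)F'$ with $0\le F,F'\le1$. By symmetry assume $p=\E F\le p'=\E F'$. Since $\mathrm{Cov}(F,F')\le p(1-p')$,
\[
\frac{\E e^{U+Y}}{\E e^U\,\E e^Y}\le1+\frac{(a-1)(b-1)\,p(1-p)}{(1-p+ap)(1-p+bp)} .
\]
The denominator is at least $p(1-p)(\sqrt a+\sqrt b)^2$. Hence the right side is at most
\[
\Big(\frac{1+\sqrt{ab}}{\sqrt a+\sqrt b}\Big)^2=\frac{\cosh^2(J+y)}{\cosh^2(J-y)}=e^{4\phi_J(y)} .
\]
Applying this to $U$ and $-Y$, under the measure tilted by $e^Y$, bounds the reciprocal. For the second inequality, replace $Y$ by $sY$ in the first, divide by $s$, and let $s\downarrow0$.
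\end{proof}

We next record a recursion for classical systems. Let $u_1,\dots,u_k$ be the neighbors of $v$, and fix $a,b\in\Omega$. Let $\mathcal S_i$ be the system on $G-v$ in which $\nu_{u_j}$ is multiplied by $e^{K_{vu_j}(a,\cdot)}$ for $j<i$ and by $e^{K_{vu_j}(b,\cdot)}$ for $j>i$. Put $m_i=\nu_{u_i}W^{\mathcal S_i}_{u_i}$. Then
\begin{equation}\label{rec}
\frac{W_v(a)}{W_v(b)}=\prod_{i=1}^k\frac{\sum_cm_i(c)\,e^{K_{vu_i}(a,c)}}{\sum_cm_i(c)\,e^{K_{vu_i}(b,c)}} .
\end{equation}
Indeed, the $i$th numerator is the $(i+1)$st denominator, the first denominator is $W_v(b)$, and the last numerator is $W_v(a)$.

\begin{lemma}\label{L2}
If two classical systems with strengths at most $J$ agree to depth $t\ge1$ around $v$, then $\osc\log(W_v'/W_v)\le4\delta_vy_t$.
\end{lemma}

\begin{proof}
Fix $a,b$. It suffices to show that the $i$th factors of \eqref{rec} in the two systems have logarithms within $4y_t$ of each other. Put $U=K_{vu_i}(a,\cdot)-K_{vu_i}(b,\cdot)$, so that $\osc U\le4J$. Both factors are averages of $e^U$, which settles the case $t=1$.

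Let $t\ge2$. The systems $\mathcal S_i$ and $\mathcal S_i'$ agree to depth $t-1$ around $u_i$, and $u_i$ has degree at most $d-1$ in $G-v$. By induction, $Y=\log(W^{\mathcal S_i'}_{u_i}/W^{\mathcal S_i}_{u_i})$ has oscillation at most $4(d-1)y_{t-1}$. Under the probability measure proportional to $m_ie^{K_{vu_i}(b,\cdot)}$, the two factors are $\E e^U$ and $\E e^{U+Y}/\E e^Y$. Lemma \ref{L1} gives the bound $4\phi_J((d-1)y_{t-1})=4y_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The path systems agree to depth $t$ around $A$. Suppose that two elements of $\Omega^A$ differ only at $v$. The corresponding values of $W_A$ are values of $W_v$ in the system whose weights on $A\setminus\{v\}$ are replaced by point masses. Changing one coordinate at a time and using Lemma \ref{L2}, we get
\[
\osc\log(W_A'/W_A)\le|A|f(t)
\]
for every $M$. The weights in \eqref{rho} are nonnegative and are the same for both systems, so the claim about the entries follows.

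For $J>0$ and $y>0$ we have
\[
0<\phi_J'(y)=\frac{\tanh J}{1+(1-\tanh^2J)\sinh^2y}<\tanh J .
\]
This gives the stated bound on $f$. If $(d-1)\tanh J\le1$, it also shows that $y_t$ decreases to a fixed point of $y\mapsto\phi_J((d-1)y)$, and that the only nonnegative fixed point is $0$.
\end{proof}

\noindent\emph{Remark.} The function $f$ is optimal for all $d$, $J$ and $t$. Take the classical ferromagnet on the $d$-regular tree of depth $t$, with field $B$ at the root only. Fix the leaves to be all $+$ or all $-$. The log-odds at the root are then $2B\pm2dy_t$, so the ratio of the two probabilities of $+$ tends to $e^{f(t)}$ as $B\to-\infty$.

\begin{corollary}
Let an infinite graph of maximum degree at most $d$ carry stoquastic fields and interactions with $(d-1)\tanh J\le1$. Restrict the system to finite sets increasing to the whole graph, and give arbitrary stoquastic fields to the vertices adjacent to the complement. Then $\rho_A$ converges for every finite $A$, to a limit that does not depend on these choices.
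\end{corollary}

\begin{proof}
Two such restrictions can be placed on a common graph by adding vertices and zero interactions. They agree around $A$ to a depth that tends to infinity. Entries of density matrices have modulus at most $1$, so Theorem \ref{T1} shows that the sequences are Cauchy and have the same limit.
\end{proof}

We turn to Theorem \ref{T2}. For $q=2$ the path system is an Ising model on the \emph{sites} $V\times\mathbb Z_M$. We call $\{v\}\times\mathbb Z_M$ a \emph{line}. \emph{Horizontal} edges join $(u,s)$ to $(v,s)$ and have coupling $J_{uv}/M$. \emph{Vertical} edges join consecutive sites of a line and have a coupling $K_v$ given by
\[
e^{4K_v}=1+\frac{\det p_v}{p_v(+,-)^2}.
\]
Subtracting a scalar, assume that $h_v$ has eigenvalues $\pm r$, where $r\ge\Gamma_v$. Then $\det p_v=1$ and $p_v(+,-)=\Gamma_v\sinh(r/M)/r\ge\sinh(\Gamma/M)$. Hence
\[
0<\tanh K_v\le\lambda:=e^{-2\Gamma/M}.
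\]
Put
\begin{equation}\label{Ldef}
L=\sum_{s=0}^{M-1}\frac{\lambda^s+\lambda^{M-s}}{1+\lambda^M}=\coth(\Gamma/M)\tanh\Gamma .
\end{equation}
Then $L\ge1$, and $L/M\to\tanh\Gamma/\Gamma$ as $M\to\infty$.

A \emph{layered model} is any Ising model on $V\times\mathbb Z_M$ whose vertical couplings satisfy $0\le\tanh K_v\le\lambda$, whose horizontal couplings $K_{uv}$ are real and the same in every layer, and whose fields $\xi_x$ lie in $[-\infty,\infty]$. An infinite field fixes the spin. We write $\xi^{x\pm}$ for $\xi$ with the field at $x$ replaced by $\pm\infty$. The \emph{distance} between two laws is the least expected number of disagreeing sites over all couplings of the laws.

The next lemma is essentially the case of a cycle in the inequality of Ding, Song and Sun \cite{DSS}.

\begin{lemma}\label{L3}
On a single line with arbitrary fields $\xi$, the laws for $\xi^{x+}$ and $\xi^{x-}$ are at distance at most $L$. Changing one finite field by $\delta$ moves the law by at most $L|\delta|/2$.
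\end{lemma}

\begin{proof}
Summing out a spin that lies between interactions of strengths $J'$ and $J''$ leaves an interaction of strength at most $\phi_{J'}(J'')$. This is the first inequality in \eqref{bir}. Hence an arc of $s$ edges induces an interaction of strength at most $\artanh\lambda^s$ between its ends.

Let $y$ be $s$ steps from $x$, with $0<s<M$. The two arcs together induce an interaction of strength at most $K=\artanh\lambda^s+\artanh\lambda^{M-s}$ between $x$ and $y$. Flipping the fixed spin at $x$ therefore changes the probability of $+$ at $y$ by at most $\tanh K$, which is the $s$th term of \eqref{Ldef}. The line is ferromagnetic, so by Holley's inequality the two laws have a monotone coupling. The expected number of disagreements in this coupling is the sum of these changes, including the term $1$ for $x$ itself. It is at most $L$.

For the second claim, both laws are mixtures of those for $\xi^{x+}$ and $\xi^{x-}$, and the mixing probabilities differ by at most $|\delta|/2$.
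\end{proof}

\begin{lemma}\label{L4}
Couple two layered models optimally, and let $D_v$ be the expected number of disagreements on line $v$. If the models have the same fields on this line and the same couplings on all edges meeting it, then
\begin{equation}\label{dob}
D_v\le L\sum_u|K_{uv}|D_u .
\end{equation}
Moreover, if $L\sum_u|K_{uv}|\le\kappa<1$ for all $v$, then the laws of a layered model for $\xi^{x+}$ and $\xi^{x-}$ are at distance at most $L/(1-\kappa)$.
\end{lemma}

\begin{proof}
Condition on both configurations outside line $v$. Each disagreement on a neighboring line $u$ changes one field on line $v$ by $2|K_{uv}|$. By Lemma \ref{L3} and the triangle inequality, the conditional laws of line $v$ can be coupled at a cost of at most $L|K_{uv}|$ for each such disagreement. Resampling line $v$ in this way gives another coupling of the two models and leaves the other $D_u$ unchanged. Optimality now gives \eqref{dob}.

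For the last claim, the same argument gives \eqref{dob} on every line, with an additional term $L$ on the line of $x$. Summing over $v$ gives $\sum_vD_v\le L+\kappa\sum_vD_v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For the two path systems, \eqref{dob} holds at all vertices at distance less than $t$ from $v$. Since $D_u\le M$ for every $u$, iteration gives $D_v\le M(L\bar J/M)^t$. Both measures are invariant under rotation of $\mathbb Z_M$, so the mean spins at $(v,1)$ differ by at most $2D_v/M$. Let $M\to\infty$ and use \eqref{rho}.
\end{proof}

\section{Approximating the Partition Function}

The recursion \eqref{rec} is not an efficient algorithm for the path system, which has $q^M$ states per vertex. We use the path system only to show that $Z(z)$ has no zeros near $[0,1]$. The computation itself is done with small quantum subsystems, by interpolation as in \cite{Ba,PR,HMS}.

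For $F\subseteq E$ let $Z_F(z)$ be $Z(z)$ with the interactions outside $F$ deleted. Define the power series
\[
\ell_F(z)=\log\frac{Z_F(z)}{Z_F(0)},\qquad c_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\ell_{F'} .
\]
Put $\Lambda=1+\sum_{uv}\max|\beta_{uv}|$. The algorithm uses a fixed polynomial $p$ and a constant $r>1$, which are chosen in the proof of Theorem \ref{T3}.

\medskip\noindent\textbf{Algorithm for $\log Z$}\\
\textbf{Input:} a spin system on $G$ and a precision $\epsilon$.\\
\textbf{Output:} an estimate of $\log Z$.
\begin{enumerate}
\item Choose $k\ge1$ with $4\Lambda r^{-k}/(r-1)\le\epsilon/2$ and $k=O(1+\log(\Lambda/\epsilon))$.
\item For every connected $F\subseteq E$ with $|F|\le k$, compute $c_F$ up to order $z^k$. Let $\ell$ be the sum of these polynomials.
\item Return $\sum_v\log\tr e^{h_v}$ plus the sum of the coefficients of $w,\dots,w^k$ in $\ell(p(w))$.
\end{enumerate}

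\begin{theorem}\label{T3}
Fix $d$, $q$ and $\kappa<1$, and consider spin systems with stoquastic fields on graphs of maximum degree at most $d$.
\begin{enumerate}
\item[(a)] If $(d-1)\tanh J\le\kappa$, the algorithm is an FPTAS for $Z$.
\item[(b)] If $q=2$ and $\bar J\tanh\Gamma/\Gamma\le\kappa$, it computes $\log Z$ within $\epsilon$ in time polynomial in the input length, $1/\epsilon$ and $\bar J$.
\item[(c)] If $q=2$ and $\bar J\le\kappa\Gamma$, then $\lambda_{\max}(H)$ can be computed deterministically within $\epsilon$, in time polynomial in the same quantities.
\end{enumerate}
\end{theorem}

Two lemmas on zeros come first. The first carries the contraction of Lemma \ref{L2} over to complex interactions, as was done for two classical states in \cite{LSS}. Its constant does not depend on $|\Omega|$.

\begin{lemma}\label{L5}
For $\kappa<1$ there is $\epsilon_1=\epsilon_1(d,\kappa)>0$ with the following property. Let a classical system have complex interactions whose real parts have strength at most $J$, where $(d-1)\tanh J\le\kappa$, and whose imaginary parts have modulus at most $\epsilon_1$. Then its partition function is nonzero.
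\end{lemma}

\begin{proof}
Put $\gamma=\sqrt{(1-\kappa)/(4d^3)}$ and $\epsilon_1=(1-\kappa)\gamma/(4d)$, so that $d\gamma\le1/2$. We allow complex weights whose nonzero values satisfy $|\Arg\nu_v|\le(d-\delta_v)\epsilon_1$. By induction on the number of vertices we prove that the partition function and all values $W_v(a)$ are nonzero, and that
\begin{equation}\label{arg}
|\Arg(W_v(a)/W_v(b))|\le\delta_v\gamma .
\end{equation}
The empty graph has partition function $1$.

Deleting $v$ lowers the degrees of its neighbors by one. Thus $W_v(a)$, and each numerator and denominator in \eqref{rec}, is the partition function of an allowed system on $G-v$, and so is nonzero. The systems $\mathcal S_i$ are also allowed.

Consider the $i$th factor of \eqref{rec}. By induction, up to a common phase, the argument of $W^{\mathcal S_i}_{u_i}(c)$ is a function $Y(c)$ with $|Y|\le(d-1)\gamma/2$. After this phase is removed, the numerator is a positive multiple of $\E_ae^{\mathrm iT_a}$. Here $\E_a$ is expectation under the measure proportional to $|m_i|\,e^{\operatorname{Re}K_{vu_i}(a,\cdot)}$, and $|T_a-Y|\le d\epsilon_1$. In particular $|T_a|\le d\gamma$. The denominator has the same form with $b$ in place of $a$. By the second inequality in \eqref{bir},
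\[
|\E_aT_a-\E_bT_b|\le(d-1)\gamma\tanh J+2d\epsilon_1\le\kappa\gamma+(1-\kappa)\gamma/2 .
\]

Now suppose $|T|\le\tau\le1$ and put $T_0=T-\E T$. Then $|\E\sin T_0|\le\E|T_0|^3/6\le\tau^3/3$ and $\E\cos T_0\ge1/2$. Hence $\Arg\E e^{\mathrm iT}$ is within $\tau^3$ of $\E T$. Since $2(d\gamma)^3=(1-\kappa)\gamma/2$, each factor of \eqref{rec} has argument at most $\gamma$ in modulus. This proves \eqref{arg}.

Finally, the nonzero terms of $\sum_a\nu_v(a)W_v(a)$ lie in a sector of angle at most $2d\gamma+2d\epsilon_1<\pi$. Their sum is therefore nonzero.
\end{proof}

The second lemma derives the absence of zeros from mixing in a box, in the spirit of Dobrushin and Shlosman \cite{DS}. The choice of the box by averaging over a coupling is related to \cite{CFGZZ}. Here the vertical couplings diverge as $M\to\infty$, and the constant must not depend on $M$ or $\Gamma$.

\begin{lemma}\label{L6}
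For $\kappa<1$ there is $\epsilon_2=\epsilon_2(d,\kappa)>0$ with the following property. Let a layered model satisfy $L\sum_u|K_{uv}|\le\kappa$ for all $v$. If each horizontal coupling is changed by a complex number $w_e$ with $|w_e|\le\epsilon_2/L$, then the partition function remains nonzero.
\end{lemma}

\begin{proof}
Put
\[
R=\Big\lceil\frac{60}{1-\kappa}\Big\rceil,\qquad C=6R(d+1)^R,\qquad\eta=\frac1{20C},\qquad\epsilon_2=\frac{\eta}{8dC}.
\]
For nonzero complex numbers write $a\sim_\tau b$ if $a=be^\zeta$ with $|\zeta|\le\tau$. For a set $S$ of horizontal edges define
\[
g_S(\xi)=\E_\xi\exp\Big(\sum_{e=yy'\in S}w_e\sigma_y\sigma_{y'}\Big),
\]
where $\E_\xi$ refers to the real model with fields $\xi$. We prove by induction on $N$ that, for every $S$ and every $\xi$ with at most $N$ finite coordinates,
\begin{equation}\label{ind}
g_S(\xi)\ne0,\qquad g_S(\xi^{x+})\sim_\eta g_S(\xi^{x-})\quad\text{whenever $\xi_x$ is finite.}
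\end{equation}
This is clear for $N=0$, and it implies the lemma. Assume it for $N$. We first draw two consequences for vectors with at most $N$ finite coordinates.

\emph{Changing a field.} We have $g_S(\xi)=\pi g_S(\xi^{y+})+(1-\pi)g_S(\xi^{y-})$, where $\pi$ is the probability of $+$ at $y$. If $\xi_y$ is finite, then by \eqref{ind} the logarithmic derivative of this expression in $\pi$ has modulus at most $(e^\eta-1)/(2-e^\eta)\le2\eta$. So if $\xi'$ arises from $\xi$ by changing one finite field by $\delta$, then
\begin{equation}\label{field}
g_S(\xi')\sim_{2\eta\min(1,|\delta|/2)}g_S(\xi).
\end{equation}

\emph{Removing an edge.} Let $e\in S$, and condition on the spins $a,b$ at its ends. By \eqref{ind}, the conditional values of $g_{S\setminus e}$ that occur are related by $\sim_{2\eta}$. Therefore $g_S/g_{S\setminus e}=\sum_{a,b}\pi_{ab}e^{w_eab}$, with complex coefficients satisfying $\sum\pi_{ab}=1$ and $\sum|\pi_{ab}|\le e^{2\eta}/(2-e^{2\eta})\le1.3$. Since $|w_e|\le0.1$, it follows that
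\begin{equation}\label{edge}
g_S(\xi)\sim_{2|w_e|}g_{S\setminus e}(\xi).
\end{equation}

\emph{Choosing a box.} Let $\xi$ have $N+1$ finite coordinates, one of them at $x=(v,s_0)$. By Lemma \ref{L4}, the laws for $\xi^{x+}$ and $\xi^{x-}$ have a coupling $(\sigma,\sigma')$ with at most $L/(1-\kappa)$ expected disagreements. For integers $0\le i<R$ and $0\le j<R\lceil L\rceil$ consider the box
\[
B=\{(u,s):\dist(u,v)\le i,\ |s-s_0|\le j\},
\]
where $|s-s_0|$ is the cyclic distance. For $y\in B$ let $c(y)$ be the number of vertical edges from $y$ that leave $B$, plus the sum of the absolute couplings of the horizontal edges from $y$ that leave $B$. Put $c(y)=0$ outside $B$.

A box meets at most $(d+1)^R$ lines, each in at most $4RL$ sites. The absolute horizontal couplings at a site sum to at most $1/L$. Consequently
\[
|B|\le CL,\qquad\sum_yc(y)\le C .
\]
For a fixed site $y=(u,s)$, the horizontal part of $c(y)$ vanishes unless $i=\dist(u,v)$, and the vertical part vanishes unless $j=|s-s_0|$. The average of $c(y)$ over $(i,j)$ is thus at most $3/(RL)$. We can therefore fix a box with
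\begin{equation}\label{box}
\sum_yc(y)\Pr(\sigma_y\ne\sigma'_y)\le\frac{3}{R(1-\kappa)}\le\frac1{20}.
\end{equation}

\emph{The induction step.} Let $S'$ consist of the edges of $S$ that do not meet $B$. At most $dCL$ edges are removed, so \eqref{edge} gives
\begin{equation}\label{remove}
g_S(\xi^{x\pm})\sim_{\eta/4}g_{S'}(\xi^{x\pm}).
\end{equation}
For a configuration $\tau$ on $B$, let $\xi^\tau$ equal $+\infty$ on $B$. At a site $y\notin B$ let it equal $\xi_y+\sum_{y'\in B}K_{yy'}(\tau_{y'}-1)$, where $K_{yy'}$ is the coupling between the two sites. Outside $B$, the law for $\xi^\tau$ is the conditional law given $\tau$. So with $\Phi(\tau)=g_{S'}(\xi^\tau)$ we have
\[
g_{S'}(\xi^{x+})=\E\,\Phi(\sigma_B),\qquad g_{S'}(\xi^{x-})=\E\,\Phi(\sigma'_B).
\]
Since $x\in B$, the vector $\xi^\tau$ has at most $N$ finite coordinates. By \eqref{field}, $\Phi(\tau)\sim_\theta\Phi(\tau')$ with
\[
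\theta=2\eta\sum_{y:\,\tau_y\ne\tau'_y}c(y)\le2\eta C=0.1 .
\]
Divide $\Phi$ by one of its values. It then takes values within $0.11$ of $1$, and $|\Phi(\tau)-\Phi(\tau')|\le1.2\,\theta$. By \eqref{box}, the two expectations differ by at most $0.12\eta$. Both are within $0.11$ of $1$, so $g_{S'}(\xi^{x+})\sim_{\eta/2}g_{S'}(\xi^{x-})$.

Together with \eqref{remove}, this gives $g_S(\xi^{x+})\sim_\eta g_S(\xi^{x-})$. The number $g_S(\xi)$ is a convex combination of these two values and is therefore nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Zeros.} Let $D=\{z:\dist(z,[0,1])<\epsilon_0\}$ and $\kappa'=(1+\kappa)/2$. We claim that $Z(z)\ne0$ on $D$ for some $\epsilon_0=\epsilon_0(d,\kappa)\in(0,1)$.

In case (a), for $z\in D$ the interaction $zK_{uv}$ has real part of strength at most $(1+\epsilon_0)J$ and imaginary part of modulus at most $4J\epsilon_0$. For small $\epsilon_0$, Lemma \ref{L5} with $\kappa'$ shows that $Z_M(z)\ne0$.

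In case (b), $L\bar J/M\le\kappa'$ for large $M$. Write $z=z_0+\zeta$ with $z_0\in[0,1]$ and $|\zeta|<\epsilon_0:=\epsilon_2(d,\kappa')$. Lemma \ref{L6}, with real couplings $z_0J_{uv}/M$ and $w_e=\zeta J_{uv}/M$, again shows that $Z_M(z)\ne0$.

Since $Z(0)>0$, Hurwitz's theorem proves the claim in both cases.

\emph{Error.} By \cite[Lemma 2.2.3]{Ba} there are $r>1$ and a polynomial $p$, depending only on $\epsilon_0$, such that $p(0)=0$, $p(1)=1$, and $p$ maps the disc $|w|\le r$ into $D$. As $D$ is open, we may take rational coefficients. The path representation has nonnegative weights, so $|Z(z)|\le e^{|z|\Lambda}Z(0)$. Hence $\ell_E(p(w))$ is analytic on the disc, vanishes at $0$, and has real part at most $2\Lambda$. By Carath\'eodory's inequality, its $j$th Taylor coefficient has modulus at most $4\Lambda r^{-j}$. Truncating at order $k$ and evaluating at $w=1$ thus gives $\log Z-\log Z(0)$ within $\epsilon/2$.

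M\"obius inversion gives $\ell_E=\sum_Fc_F$. If $F$ is disconnected, then $c_F=0$, because $\ell$ is additive over vertex-disjoint edge sets. Also $c_F=O(z^{|F|})$: if each edge is given its own variable, then $c_F$ vanishes whenever the variable of one edge of $F$ is zero. So step 2 computes $\ell_E$ up to order $k$.

\emph{Running time.} There are $n\,d^{O(k)}$ connected sets of at most $k$ edges, and they can be listed in time polynomial in this bound \cite{PR}. Each has at most $2^k$ subsets and at most $k+1$ vertices. For each subset we need the expansion of $\tr\exp(P+zQ)$ modulo $z^{k+1}$, where the matrices have dimension at most $q^{k+1}$, $P$ is a sum of fields, and $\|Q\|\le\Lambda$.

Shift each field by a scalar so that its largest eigenvalue lies in $[-1,0]$. This does not change the series $\ell_F$, and it ensures $\tr e^P\ge e^{-k-1}$. By the Dyson expansion, the $j$th coefficient of $\exp(s(P+zQ))$ has norm at most $\Lambda^j/j!$ for $0\le s\le1$. We compute the exponential by scaling and repeated squaring modulo $z^{k+1}$. This takes $O(\log(2+\|P\|+\Lambda))$ squarings, and each multiplies the error by $O((1+\Lambda)^k)$. Polynomially many bits therefore keep the total rounding error below $\epsilon/2$.

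The total time is $(dq)^{O(k)}$ times a polynomial in the input length. We have $\Lambda=O(n)$ in case (a) and $\Lambda\le1+n\bar J$ in case (b). This proves (a) and (b).

\emph{Ground energy.} For (c), apply (b) to $\beta H$, where $\beta=\lceil2n/\epsilon\rceil$. Its parameter is $\bar J\tanh(\beta\Gamma)/\Gamma\le\kappa$. Moreover,
\[
0\le\beta^{-1}\log\tr e^{\beta H}-\lambda_{\max}(H)\le\beta^{-1}n\log2\le\epsilon/2 .
\]
It is therefore enough to compute $\log\tr e^{\beta H}$ within $1/2$.
\end{proof}

The condition in (a) is sharp. For every $d\ge3$ with $(d-1)\tanh J>1$, the classical zero-field antiferromagnet on graphs of maximum degree $d$ has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$ \cite{SS,GSV}. The next theorem shows that the constant $1$ in (b) and (c) is also sharp. Its product-state estimate follows the measurement idea of Brand\~ao and Harrow \cite{BrH}.

\begin{theorem}\label{T4}
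Let $\Gamma,\bar J>0$ be rational. If $\bar J\tanh\Gamma/\Gamma>1$, there are constants $d$ and $c>0$ such that it is NP-hard to approximate $\log Z$ within $cn$ for two-state systems of maximum degree at most $d$ with $h_v=\Gamma\sigma^x_v$ and $\sum_u|J_{uv}|\le\bar J$. If $\bar J>\Gamma$, the same statement holds for $\lambda_{\max}(H)$.
\end{theorem}

\begin{proof}
Let $\mathcal E$ denote the von Neumann entropy. Put $T=1$ for the first statement and $T=0$ for the second. The quantity to be approximated is then
\[
\Psi=\max_\varrho\,[\tr(\varrho H)+T\mathcal E(\varrho)],
\]
where $\varrho$ ranges over all states.

\emph{One spin.} For $x\in[-1,1]$, let $\varphi(x)$ be the maximum of $\Gamma\tr(\varrho\sigma^x)+T\mathcal E(\varrho)$ over one-spin states with $\tr(\varrho\sigma^z)=x$. This function is even, concave and continuous. The function $\psi(y)=\max_x[\varphi(x)+xy]$ equals $\log(2\cosh\sqrt{\Gamma^2+y^2})$ for $T=1$, and $\sqrt{\Gamma^2+y^2}$ for $T=0$. In both cases the hypothesis says that $\bar J\psi''(0)>1$.

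Choose a rational $J_0<\bar J$ with $J_0\psi''(0)>1$. Put $w(x)=\varphi(x)+J_0x^2/2$ and $w_*=\max w$. For small $y\ne0$,
\[
w_*\ge\psi(y)-\frac{y^2}{2J_0}>\psi(0)\ge w(0).
\]
So the largest maximizer $x_*$ of $w$ is positive.

\emph{Construction.} Let $Q$ be a cubic graph on $m$ vertices. Replace each vertex $i$ by a block $V_i$ of $N$ spins. Couple each pair of spins within a block by $J_0/N$, and each pair in adjacent blocks by $-\alpha/N$. Here $\alpha$ is rational and $0<3\alpha\le\bar J-J_0$. The degree is less than $4N$, and the bound $\bar J$ holds. With $S_i=N^{-1}\sum_{v\in V_i}\sigma^z_v$,
\[
H=N\Big(\frac{J_0}2\sum_iS_i^2-\alpha\sum_{ij\in Q}S_iS_j\Big)-\frac{J_0m}{2}+\Gamma\sum_v\sigma^x_v .
\]
Define
\[
\Psi_*=\max_{x\in[-1,1]^m}\Big[\sum_iw(x_i)-\alpha\sum_{ij\in Q}x_ix_j\Big].
\]
We claim that
\begin{equation}\label{mf}
|\Psi-N\Psi_*|=O(m\sqrt N),
\end{equation}
with a constant depending only on $\Gamma$ and $\bar J$.

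Product states give $\Psi\ge N\Psi_*-J_0m/2$. For the other direction, take a maximizing state $\varrho$. By concavity we may assume that it is invariant under permutations within blocks. Measure $\sigma^z$ on $k=\lceil\sqrt N\rceil$ spins of each block. Let the outcome $y$ have probability $\pi_y$ and resulting state $\varrho_y$, and put $x_i(y)=\tr(\varrho_yS_i)$.

Replacing $\varrho$ by $\sum_y\pi_y\varrho_y$ preserves the expectations of diagonal operators. It changes the expectation of the transverse term by at most $km\Gamma$, and it does not decrease the entropy. By subadditivity,
\[
\mathcal E(\varrho)\le km\log2+\sum_y\pi_y\sum_v\mathcal E((\varrho_y)_v).
\]
By permutation invariance, the average of the measured spins in $V_i$ estimates $S_i$ with mean square error at most $1/k$. Hence $\sum_y\pi_y\mathrm{Var}_{\varrho_y}(S_i)\le1/k$. By Cauchy--Schwarz, $\tr(\varrho S_iS_j)$ is within $1/k$ of $\sum_y\pi_yx_i(y)x_j(y)$ for all $i,j$, including $i=j$. Finally, by concavity of $\varphi$, the transverse and entropy terms of block $i$ in the state $\varrho_y$ sum to at most $N\varphi(x_i(y))$. Altogether $\Psi\le N\Psi_*+O(m(k+N/k))$, which proves \eqref{mf}.

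\emph{Reduction.} Put
\[
\mathcal M=\max_{s\in\{\pm1\}^m}\Big(-\sum_{ij\in Q}s_is_j\Big)=2\,\mathrm{maxcut}(Q)-\frac{3m}2 ,
\]
and fix $\delta\in(0,1)$. By compactness there is $c_\delta>0$ such that $w(x)\le w_*-c_\delta$ whenever $|x|\ge(1+\delta)x_*$. Choose $\alpha<c_\delta/6$. Every maximizer in the definition of $\Psi_*$ then has $|x_i|\le(1+\delta)x_*$ for all $i$, since otherwise replacing $x_i$ by $x_*$ would increase the value. The edge term is multilinear, so over this cube it is maximized at a corner. Using $\mathcal M\le3m/2$, we obtain
\[
mw_*+\alpha x_*^2\mathcal M\le\Psi_*\le mw_*+\alpha x_*^2(\mathcal M+5\delta m).
\]
Put $c=\delta\alpha x_*^2$. Choose the constant $N$ so large that the error in \eqref{mf} is at most $cNm=cn$. An estimate of $\Psi$ within $cn$, together with fixed rational approximations of $w_*$ and $x_*$, determines $\mathcal M$ within $8\delta m$. It therefore determines $\mathrm{maxcut}(Q)$ within $4\delta m$.

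There is an absolute constant $\gamma>0$ such that approximating the size of a maximum cut of a cubic graph within a factor $1-\gamma$ is NP-hard \cite{BK}. Since $\mathrm{maxcut}(Q)\ge3m/4$, taking $\delta$ small completes the proof.
\end{proof}

\section{Conclusions and Discussions}

For two-state systems of bounded degree with diagonal interactions, the condition $(d-1)\tanh J<1$ gives strong correlation decay and an FPTAS for external fields of any size and direction. The classical ferromagnet on the regular tree remains the extremal case for decay, even among systems with more states and stoquastic fields. When all transverse fields are bounded below, the mean-field line $\bar J\tanh\Gamma=\Gamma$ separates polynomial-time approximation for every fixed degree from NP-hardness for large fixed degree. The same holds for the ground energy at $\bar J=\Gamma$.

Some questions are not settled here. At $(d-1)\tanh J=1$ we prove decay but give no FPTAS. For a given degree and a given $\Gamma>0$, our two conditions need not describe the exact threshold, and it would be interesting to know whether that threshold is the critical line of the transverse-field model on the $d$-regular tree. Finally, the proofs rely on the positivity of the path weights and on diagonal interactions. We do not know whether the first condition suffices for non-stoquastic fields with $q\ge3$, or what should replace it for interactions that do not commute.

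\end{document}
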